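\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\DD}{\mathbb D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\bt}{\mathbf t}
\newcommand{\bh}{\mathbf h}
\newcommand{\bg}{\mathbf g}
\newcommand{\bu}{\mathbf u}
\newcommand{\bk}{\mathbf k}
\newcommand{\bp}{\mathbf p}
\newcommand{\bz}{\mathbf z}
\newcommand{\wh}{\widehat}

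\title{Minimax and adaptive estimation of the direction of anisotropy\\ in bivariate functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random surface has regularity $b$ in one direction and $a<b$ in all others. We observe $N$ noisy copies of it on a grid of $M_0$ points. Kassi and Wang estimated the exceptional direction with an error bound that decays more slowly than any power of $M_0$. We show that the minimax rate, under two-sided bounds on the increments along the two principal axes, is
\[
(NM_0^2)^{-(b-a)/(4ab+a+b)}\vee M_0^{-(b-a)/(2b)} .
\]
We also find the minimax rate on every arc of directions. It depends on rational approximations to the slope, and for most directions the second term improves to $M_0^{-(b-a)/(a+b)}$. One estimator attains these rates without knowledge of $a$ or $b$ and without logarithmic loss. For Gaussian surfaces it needs only $N=1$. As an application, we obtain the anisotropic smoothing rate with an estimated basis.

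\medskip\noindent\textit{Keywords:} adaptive estimation; anisotropy; directional regularity; geometry of numbers; minimax rate
\end{abstract}

\section{Introduction}
Surfaces recorded in imaging and in the geosciences are often smoother along one direction than along the others. A smoother can exploit this only if its window is aligned with that direction. The optimal window becomes thinner as the grid is refined, so the direction has to be known more and more accurately. This paper determines how accurately it can be learned.

Let $X$ be a process on $\cT=(0,1)^2$. Its mean-squared increments at spacing $\Delta$ are of order $\Delta^{2b}$ along the direction of angle $\alpha$, and of order $\Delta^{2a}$ across it, where $0<a<b<1$. The data are
\begin{equation}\label{eq:model}
Y^{(j)}(\bt_m)=X^{(j)}(\bt_m)+\varepsilon^{(j)}_m,\qquad 1\le m\le M_0,\quad 1\le j\le N,
\end{equation}
where the $X^{(j)}$ are independent copies of $X$ and the $\bt_m$ form a regular grid.

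\citet{KW}, who write $\underline H,\overline H$ for $a,b$, estimate $\alpha$ from the ratio of the mean-squared increments along the two coordinate axes. They assume that $\alpha$ is not a coordinate direction and that $\log N\asymp\log M_0$. Their main result (Theorem 3.1, with Proposition 4) controls errors of size
\begin{equation}\label{eq:KW}
\eta\gtrsim \Delta^{-3a}|\log\Delta|\,M_0^{-a/2}\ \vee\ \Delta^{\zeta\wedge(b-a)},
\end{equation}
where $\zeta$ governs the remainder in an expansion of the increments. They take $\Delta=\exp(-\log^\xi M_0)$ with $0<\xi<1$, for which \eqref{eq:KW} decays more slowly than any power of $M_0$. No other spacing brings \eqref{eq:KW} below the order $M_0^{-a(b-a)/(4a+2b)}$.

We instead search for the rectangle of lags over which the surfaces vary least, and report the direction of its long side. For every $\alpha$, the error is of order at most
\begin{equation}\label{eq:global}
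(NM_0^2)^{-\frac{b-a}{4ab+a+b}}\ \vee\ M_0^{-\frac{b-a}{2b}},
\end{equation}
and for most $\alpha$ it is of order at most
\begin{equation}\label{eq:typical}
(NM_0^2)^{-\frac{b-a}{4ab+a+b}}\ \vee\ M_0^{-\frac{b-a}{a+b}} .
\end{equation}
Both rates are optimal. Even for $N=1$, the exponent of $M_0^{-1}$ in \eqref{eq:global} exceeds $(b-a)/3$, whereas the best exponent compatible with \eqref{eq:KW} is below $(b-a)/6$. For $a=0.5$ and $b=0.8$, the values simulated by Kassi and Wang, \eqref{eq:KW} is at best $M_0^{-1/24}$. The rate \eqref{eq:global} is then $M_0^{-3/16}$, and \eqref{eq:typical} is $(NM_0^2)^{-3/29}\vee M_0^{-3/13}$.

The paper provides (i) a description of the angular resolution that a grid offers in each direction (Section~\ref{sec:setting}); (ii) an adaptive estimator with a non-asymptotic deviation bound (Section~\ref{sec:method}); (iii) matching lower bounds on every arc of directions (Section~\ref{sec:lower}); and (iv) the anisotropic smoothing rate with an estimated basis (Section~\ref{sec:appli}). Section~\ref{sec:discussion} discusses computation and limitations. The longer proofs are in the Appendix.

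\subsection{Related work}
That a surface has at most one direction of exceptional regularity goes back to \citet{DH}. \citet{BMS} constructed operator scaling fields with this behavior and raised the question of estimating their axes. Parametric estimation for such fields was studied by \citet{LMS}. The procedure closest in spirit to ours is that of \citet{Roux}. They search over rotations and anisotropic dilations with hyperbolic wavelets, and assess the estimated angle by simulation. In model \eqref{eq:model}, the best guarantee for the angle that we know of is that of \citet{KW}, and we know of no earlier lower bound.

Unknown rotations also arise in structural adaptation; see \citet{LR}, \citet{ADD} and \citet{Ser}. The target in those works is a density or a regression function, not the rotation.

We borrow several ideas. Rectangles whose angular mesh matches their aspect ratio are familiar from curvelets \citep{CD}. Thresholds that depend on the scale come from multiscale testing \citep{DS}. The comparison of a modulus of continuity with its averaged version is classical \citep{DL}. One of our lower bounds uses the outer bi-Lipschitz extension of \citet{MMMR}, who credit a similar earlier result to Alestalo and V\"ais\"al\"a.

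\section{Directional regularity on a grid}\label{sec:setting}
\subsection{Data setting and definitions}
Let $M_0=n^2$. The design points are $((i-\frac12)/n,(k-\frac12)/n)$, $1\le i,k\le n$, so their differences lie in the lattice $\Lambda=n^{-1}\ZZ^2$. Angles are taken modulo $\pi$, and $d$ is the distance on $\RR/\pi\ZZ$. Put $\bu_1(\beta)=(\cos\beta,\sin\beta)^\top$, $\bu_2(\beta)=(-\sin\beta,\cos\beta)^\top$ and $\bu_i=\bu_i(\alpha)$. We write $|\cdot|$ for the Euclidean norm of a vector and for the Lebesgue measure of a set. The sub-Gaussian norm is $\|\xi\|_{\psi_2}=\inf\{s>0:\EE e^{\xi^2/s^2}\le2\}$. Finally, let
\[
H_1=b,\qquad H_2=a,\qquad Q=\frac1a+\frac1b,\qquad q=\frac1a-\frac1b,\qquad S_k=\Big[\frac12-\frac k{10},\frac12+\frac k{10}\Big]^2 .
\]
For some $\kappa\ge20$ and $\sigma\in[0,1]$ we assume the following.
\begin{itemize}
\item[(A1)] The $X^{(j)}$ are independent copies of a continuous process $X$. The errors are i.i.d., centered, independent of the $X^{(j)}$, and $\|\varepsilon_m^{(j)}\|_{\psi_2}\le\kappa\sigma$.
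\item[(A2)] For $i=1,2$, $\|X(\bt+\Delta\bu_i)-X(\bt)\|_{\psi_2}\le\kappa|\Delta|^{H_i}$ whenever both points lie in $\cT$.
\item[(A3)] For $i=1,2$ and $|\Delta|\le1/\kappa$, $\int_{S_1}\EE\{X(\bt+\Delta\bu_i)-X(\bt)\}^2\,d\bt\ge\kappa^{-2}|\Delta|^{2H_i}$.
\end{itemize}
Unless stated otherwise, $C$, $c$ and $n_0$ are positive constants that depend only on $(a,b,\kappa)$ and may change from line to line.

\begin{remark}
The estimator will use the nominal noise level $\sigma$, but not $a$, $b$ or $\kappa$. For a fixed sub-Gaussian error law one takes $\sigma=1$, and nothing about that law need be known.

\citet{KW} work with expansions $L_{\bu}(\bt)\Delta^{2H_{\bu}}+O(\Delta^{2H_{\bu}+\zeta})$ of the mean-squared increments. We need no expansion. If theirs holds uniformly in $\bt$, with $L_{\bu_i}$ bounded away from $0$ and $\infty$, then (A3) holds, and (A2) amounts to the normalized moment condition in their Remark~2. Their assumption H3, read literally, is weaker than (A2) along $\bu_1$. Section~\ref{sec:literal} obtains the same rate in that case.
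\end{remark}

The size of an increment is described by
\[
\tau_\alpha(\bh)=|\bh^\top\bu_1|^b\vee|\bh^\top\bu_2|^a,\qquad B_\alpha(r)=\{\bh:\tau_\alpha(\bh)\le r\}.
\]
We drop the index when it is the true angle. The set $B(r)$ is a rectangle with half-sides $r^{1/b}$ and $r^{1/a}$, area $4r^Q$ and aspect ratio $r^q$. The function $\tau$ is subadditive, and $s^a\tau(\bh)\le\tau(s\bh)\le s\tau(\bh)$ for $s\ge1$. By (A2),
\begin{equation}\label{eq:incr}
\|X(\bt+\bh)-X(\bt)\|_{\psi_2}\le2\kappa\tau(\bh)\qquad\text{if }|\bh|<\operatorname{dist}(\bt,\partial\cT).
\end{equation}
The effect of a rotation is controlled by
\begin{equation}\label{eq:rot}
\big|\,|\bh^\top\bu_2(\beta)|-|\bh^\top\bu_2(\alpha)|\,\big|\le|\bh|\,d(\alpha,\beta).
\end{equation}

\begin{definition}
A set is \emph{spanning} if it contains two linearly independent vectors of $\Lambda$. The \emph{grid scale} and the \emph{noise scale} are
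\[
\lambda=\lambda(\alpha)=\min\{r:B_\alpha(r)\text{ is spanning}\},\qquad r_0=\Big(\frac{\sigma^4}{NM_0^2}\Big)^{1/(4+Q)}.
\]
With $r_*=r_0\vee\lambda(\alpha)$, the \emph{angular resolution} at $\alpha$ is $\delta(\alpha)=r_*^{\,q}$.
\end{definition}

We will show that $\delta(\alpha)$ is the optimal rate. The first lemma says that lattice points in dilates of a spanning set can be counted by area.

\begin{lemma}\label{lem:cell}
Let $K$ be compact, convex, symmetric about $0$ and spanning. Then $K$ contains a parallelogram $P$ of area $1/M_0$ whose translates by $\Lambda$ tile the plane. For $s\ge1$ and $\bz\in\RR^2$,
\[
(s-1)^2M_0|K|\le\#\{(\bz+sK)\cap\Lambda\}\le(s+1)^2M_0|K|.
\]
\end{lemma}
\begin{proof}
Choose independent $\bp,\bp'\in K\cap\Lambda$ with $|\det(\bp,\bp')|$ minimal. The triangle with vertices $0,\bp,\bp'$ contains no other lattice point, so $(\bp,\bp')$ is a basis of $\Lambda$ by Pick's formula. Take $P=[-\frac12,\frac12)\bp+[-\frac12,\frac12)\bp'\subset K$. The tiles centered in $\bz+sK$ cover $\bz+(s-1)K$ and lie in $\bz+(s+1)K$.
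\end{proof}

For $0<\epsilon\le1$, let $\cG_\epsilon$ be the set of angles $\alpha$ for which $B_\alpha((\epsilon/M_0)^{1/Q})\cap\Lambda=\{0\}$. This set depends on $n$.

\begin{lemma}\label{lem:arith}
\textup{(i)} For every $\alpha$, $(2M_0)^{-1/Q}\le\lambda(\alpha)\le n^{-a}$.

\textup{(ii)} If $\bu_1$ is parallel to some $\bk\in\ZZ^2\setminus\{0\}$, then $\lambda(\alpha)\ge(n|\bk|)^{-a}$.

\textup{(iii)} The complement of $\cG_\epsilon$ has measure at most $C\epsilon$, and $\lambda(\alpha)\le\epsilon^{-1}M_0^{-1/Q}$ on $\cG_\epsilon$.
\end{lemma}
\begin{proof}
(i) The absolute determinant of two independent lattice vectors in $B(r)$ lies between $1/M_0$ and $2r^Q$. The vectors $(1/n,0)$ and $(0,1/n)$ belong to $B(n^{-a})$.

(ii) A lattice vector $\bh$ not parallel to $\bk$ satisfies $|\bh^\top\bu_2|\ge1/(n|\bk|)$.

(iii) Let $\rho=(\epsilon/M_0)^{1/Q}$. If $\alpha\notin\cG_\epsilon$, some $\bk\in\ZZ^2\setminus\{0\}$ satisfies
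\begin{equation}\label{eq:dioph}
|\bk|\le\sqrt2\,n\rho^{1/b},\qquad|\bk^\top\bu_2(\alpha)|\le n\rho^{1/a}.
\end{equation}
For a given $\bk$, the second inequality holds on a set of angles of measure at most $\pi n\rho^{1/a}/|\bk|$. Summing over $\bk$ gives $Cn^2\rho^Q=C\epsilon$.

Now let $\alpha\in\cG_\epsilon$, and let $s_i$ be the least $s$ such that $sB(\rho)$ contains $i$ independent lattice vectors. Minkowski's second theorem states that $s_1s_2|B(\rho)|\le4/M_0$. Since $s_1>1$, we get $s_2\le1/\epsilon$, and so $\lambda\le\rho/\epsilon$.
\end{proof}

\subsection{Examples}
Take $\sigma=1$. By Lemma~\ref{lem:arith}(i), $\delta(\alpha)$ never exceeds \eqref{eq:global}.

\begin{example}[Rational slopes]
If the slope is rational or infinite, as for $\alpha=\pi/4$, then $\lambda\asymp n^{-a}$ and $\delta(\alpha)$ has order \eqref{eq:global}.
\end{example}

\begin{example}[Typical slopes]
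For fixed $\epsilon$, $\delta(\alpha)$ has order \eqref{eq:typical} uniformly on $\cG_\epsilon$. The inequalities \eqref{eq:dioph} imply $|\bk|\,|\bk^\top\bu_2|\le\sqrt2\epsilon$. Hence a badly approximable direction, meaning one with $\inf_{\bk\ne0}|\bk|\,|\bk^\top\bu_2|>0$, lies in $\cG_\epsilon$ for some $\epsilon$ and all $n$. An example is $\alpha=\pi/3$.

By the Borel--Cantelli lemma, almost every $\alpha$ satisfies $|\bk|\,|\bk^\top\bu_2|\ge c(\alpha)/\log^2(2|\bk|)$ for all $\bk\neq0$. For these angles, $\delta(\alpha)$ has order \eqref{eq:typical} up to a power of $\log M_0$.
\end{example}

\section{Methodology}\label{sec:method}
\subsection{Windows and their scores}
Among sets of lags with a given area, the rectangles $B(r)$ have the smallest maximum of $\tau$. We therefore try to recover $B(r_*)$ from a finite family of candidates. Let
\[
E(\beta,\ell,w)=\{\bh:|\bh^\top\bu_1(\beta)|\le\ell,\ |\bh^\top\bu_2(\beta)|\le w\}.
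\]
We call $E=E(\beta,\ell,w)$ a \emph{window} if $w\le\ell\le2^{-5}$ are integer powers of two, $\beta\in[0,\pi)$ is a multiple of $\pi w/\ell$, and $\frac12E$ is spanning. The last condition forces $\ell\ge1/n$ and $\ell w\ge2/M_0$. Let $\cE$ be the set of windows. For $E\in\cE$, put
\[
\tau(E)=\max_{\bh\in E}\tau(\bh)\in[\lambda,1),\qquad\phi(E)=\frac{|B(\tau(E))|}{|E|}\ge1 .
\]
Thus $\phi(E)$ measures how badly $E$ fits the anisotropy of $X$.

\begin{lemma}\label{lem:geom}
\textup{(i)} For $E(\beta,\ell,w)\in\cE$, writing $\tau=\tau(E)$ and $\phi=\phi(E)$,
\[
\frac{\tau^{1/b}}{\phi}\le\ell\le\sqrt2\,\tau^{1/b},\qquad\frac{\tau^{1/a}}{\sqrt2\,\phi}\le w\le\tau^{1/a},\qquad d(\beta,\alpha)\le\frac\pi2\frac{\tau^{1/a}}{\ell}\le\frac\pi2\phi\,\tau^q .
\]
\textup{(ii)} For $\rho>0$ and $\Phi\ge1$, at most $C\Phi^2$ windows have $\rho\le\tau(E)\le2\rho$ and $\phi(E)\le\Phi$.

\noindent\textup{(iii)} For $\lambda\le\rho\le c$, there is a window $E_\rho$ with $2B(\rho)\subset E_\rho\subset128B(\rho)$.
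\end{lemma}
\begin{proof}
(i) The vectors $w\bu_2$ and $\ell\bu_1(\beta)$ lie in $E\subset B(\tau)$. Hence $w\le\tau^{1/a}$, $\ell\le\sqrt2\tau^{1/b}$ and $\ell\sin d(\beta,\alpha)\le\tau^{1/a}$. The other bounds follow from $\ell w=\tau^Q/\phi$.

(ii) By (i), each of $\ell$ and $w$ takes at most $C\log(2\Phi)$ values. Given both, $\beta$ takes at most $1+(2\rho)^{1/a}/w\le C\Phi$ values.

(iii) Round $16\rho^{1/b}$ and $16\rho^{1/a}$ up to powers of two to get $\ell$ and $w$. Choose a multiple $\beta$ of $\pi w/\ell$ with $d(\beta,\alpha)\le\pi w/(2\ell)$. Both inclusions follow from \eqref{eq:rot}, and the first shows that $\frac12E_\rho$ is spanning.
\end{proof}

Let $\widetilde\cT$ be the set of design points in $S_2$, and let $E^\circ=(E\cap\Lambda)\setminus\{0\}$. Define
\[
\wh\theta(\bh)=\frac1{NM_0}\sum_{j=1}^N\sum_{\bt\in\widetilde\cT}\{Y^{(j)}(\bt+\bh)-Y^{(j)}(\bt)\}^2,\qquad\wh V(E)=\frac1{\#E^\circ}\sum_{\bh\in E^\circ}\wh\theta(\bh).
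\]
Only lattice lags are used and nothing is interpolated. A window can therefore be much thinner than the grid spacing. The \emph{score} of $E=E(\beta,\ell,w)$ is
\begin{equation}\label{eq:score}
\wh U(E)=\max_{k\ge0:\,2^kE\in\cE}8^{-k}\{\wh V(2^kE)-\wh V(E)\}+v(E)+\ell^2,\qquad v(E)=\frac{\sigma^2}{M_0\sqrt{N|E|}} .
\end{equation}
The differences cancel the noise variance, which need not be estimated. The term $v(E)$ is the size of the remaining noise, and $\ell^2$ accounts for boundary effects. Taking $k=0$ shows that $\wh U(E)\ge v(E)+\ell^2$.

The next result compares the score with $\tau(E)^2+v(E)$ for all windows at once. Set
\[
p(x)=\begin{cases}x^{-N}&\text{if $X$ is Gaussian},\\ C\log(M_0)\,e^{-cN}&\text{otherwise}.\end{cases}
\]

\begin{proposition}\label{prop:score}
Assume \textup{(A1)--(A3)} and $n\ge n_0$. Fix $r>0$ and $x\ge2$, and put
\[
y(E)=x+|\log(\tau(E)/r)|+\log\phi(E).
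\]
With probability at least $1-e^{-x}-p(x)$,
\begin{equation}\label{eq:equiv}
y(E)^{-C}\le\frac{\wh U(E)}{\tau(E)^2+v(E)}\le y(E)^{C}\qquad\text{for all }E\in\cE .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:score}. For windows comparable to $B(r)$, the factor $y(E)$ does not grow with $n$. This is why no logarithm appears in the final rate. Since $y(E)\ge x\ge2$, constant factors can be absorbed into powers of $x$ or $y(E)$, and we do so throughout.

\subsection{Estimating the direction}
Algorithm~\ref{alg} selects a window with a small score and a large area. The exponent that balances the two need only lie in $[a/4,a]$, and a rough pilot estimate provides it.

\begin{algorithm}[ht]
\caption{Estimation of $\alpha$, $a$ and $b$}\label{alg}
\begin{algorithmic}[1]
\Require Data \eqref{eq:model}; nominal noise level $\sigma$ (by default $1$)
\State Compute $\wh U(E)$ for all $E\in\cE$ by \eqref{eq:score}
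\State $\ell_0\gets$ the largest power of two not exceeding $n^{-1/2}$; \ $E_0\gets E(0,\ell_0,\ell_0)$
\State $\wh\gamma\gets\log\wh U(E_0)/(4\log\ell_0)$
\State $\wh E=E(\wh\alpha,\wh\ell,\wh w)\gets$ a minimizer of $|E|^{-\wh\gamma}\,\wh U(E)$ over $\cE$
\State $\wh a\gets\log\wh U(\wh E)/(2\log\wh w)$; \ $\wh b\gets\log\wh U(\wh E)/(2\log\wh\ell)$
\State \Return $(\wh\alpha,\wh a,\wh b)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Assume \textup{(A1)--(A3)}. For every angle $\alpha$ and all $N\ge1$, $n\ge n_0$ and $2\le x\le n^c$, with probability at least $1-e^{-x}-p(x)$,
\[
d(\wh\alpha,\alpha)\le x^C\delta(\alpha)\qquad\text{and}\qquad|\wh a-a|+|\wh b-b|\le C\,\frac{\log x}{\log n}.
\]
In particular, if $X$ is Gaussian or $N/\log\log M_0\to\infty$, then $d(\wh\alpha,\alpha)=O_\PP(\delta(\alpha))$, uniformly over $\alpha$ and over the laws satisfying the assumptions.
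\end{theorem}

\begin{proof}
Since $4+Q\le6/a$, Lemma~\ref{lem:arith}(i) gives
\begin{equation}\label{eq:rstar}
(2M_0)^{-1/Q}\le r_*\le n^{-2a/3}.
\end{equation}
We work on the event \eqref{eq:equiv} with $r=r_*$.

\emph{The pilot.} We have $\tau(E_0)\asymp\ell_0^a$, $v(E_0)\le\ell_0^2$ and $y(E_0)\le x+C\log n$. Therefore
\[
|\wh\gamma-a/2|\le C\,\frac{\log(x+\log n)}{\log n}.
\]
For $c$ small and $n_0$ large this gives $\wh\gamma\in[a/4,a]$, and hence $2-\wh\gamma Q\in[1-a/b,2]$.

\emph{Comparison with the ideal window.} Note that $v(E)=r_0^{2+Q/2}|E|^{-1/2}$. The window $E_{r_*}$ of Lemma~\ref{lem:geom}(iii) has $\tau\asymp r_*$, area of order $r_*^Q$, $v\le r_*^2$ and $y\le x+C$. Its score is thus at most $x^Cr_*^2$. Put
\[
R=\tau(\wh E)/r_*,\qquad\phi=\phi(\wh E),\qquad z=|\wh E|/(4r_*^Q)=R^Q/\phi .
\]
By the definition of $\wh E$,
\begin{equation}\label{eq:basic}
\wh U(\wh E)\le x^Cr_*^2z^{\wh\gamma}.
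\end{equation}

\emph{The selected scale is not too small.} If $r_*=\lambda$, then $R\ge1$ because $\wh E$ is spanning. If $r_*=r_0$, then $\wh U(\wh E)\ge v(\wh E)=\frac12r_*^2z^{-1/2}$, so \eqref{eq:basic} gives $R^Q\ge z\ge x^{-C}$. In both cases $R\ge x^{-C}$.

\emph{The selected window is neither too large nor badly shaped.} From \eqref{eq:equiv} and \eqref{eq:basic},
\[
R^{2-\wh\gamma Q}\phi^{\wh\gamma}\le(x+|\log R|+\log\phi)^C .
\]
Let $G=(R\vee1)\phi$ and $c'=(a/4)\wedge(1-a/b)$. Using $R\ge x^{-C}$, we obtain $G^{c'}\le x^C(1+\log G)^C$. This forces $G\le x^C$.

\emph{Conclusion.} Lemma~\ref{lem:geom}(i) now gives $d(\wh\alpha,\alpha)\le\frac\pi2\phi(Rr_*)^q\le x^C\delta(\alpha)$. By the same lemma, \eqref{eq:equiv} and \eqref{eq:basic}, the ratios $\wh\ell/r_*^{1/b}$, $\wh w/r_*^{1/a}$ and $\wh U(\wh E)/r_*^2$ all lie in $[x^{-C},x^C]$. Taking logarithms, and using \eqref{eq:rstar} and $x\le n^c$, gives the bound on $\wh a$ and $\wh b$.
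\end{proof}

\subsection{A weaker moment condition}\label{sec:literal}
Assumption H3 of \citet{KW} bounds the higher moments of all increments on the rough scale $|\Delta|^a$. It leads to the following weakening of (A2).
\begin{itemize}
\item[(A2$'$)] For $i=1,2$, the increment $X(\bt+\Delta\bu_i)-X(\bt)$ has $L^2$ norm at most $\kappa|\Delta|^{H_i}$ and $\psi_2$ norm at most $\kappa|\Delta|^a$.
\end{itemize}
The variance of a short increment along $\bu_1$ may now come from events too rare to be seen in the sample. The remedy is to learn $b$ at a coarser scale. Run Algorithm~\ref{alg} with line~4 restricted to windows of area at least $(N\wedge n)^{-1/8}$, and call the resulting estimate $\widetilde b$. Then let $\widetilde\alpha$ be the angle of a minimizer of
\[
|E|^{-\wh\gamma}\big\{\wh U(E)+\ell^{2\widetilde b}\big\},\qquad E\in\cE .
\]

\begin{proposition}\label{prop:literal}
Assume \textup{(A1)}, \textup{(A2$'$)} and \textup{(A3)}, and let $N\ge M_0^{1/\mathfrak e}$ for a fixed $\mathfrak e>0$. Then $d(\widetilde\alpha,\alpha)=O_\PP(\delta(\alpha))$ as $n\to\infty$, uniformly over $\alpha$ and over the laws satisfying these assumptions.
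\end{proposition}

The proof is in Appendix~\ref{app:literal}. The condition on $N$ is one half of the condition $\log N\asymp\log M_0$ used by Kassi and Wang.

\section{Lower bounds}\label{sec:lower}
Let $\mathcal P(\beta)$ be the class of laws that satisfy (A1)--(A3) with angle $\beta$, a centered Gaussian process $X$, and $\mathcal N(0,\sigma^2)$ errors.

\begin{theorem}\label{thm:lower}
There are $\kappa_0,c>0$, depending only on $(a,b)$, with the following property. For all $\kappa\ge\kappa_0$, $n,N\ge1$ and $\sigma\in[0,1]$, every closed arc $I$ of positive length, and every $\alpha\in I$,
\begin{equation}\label{eq:lower}
\inf_{\check\alpha}\ \sup_{\beta\in I}\ \sup_{\PP\in\mathcal P(\beta)}\PP\Big(d(\check\alpha,\beta)\ge c\,\{|I|\wedge\delta(\alpha)\}\Big)\ge\frac14,
\end{equation}
where the infimum is over all estimators.

Suppose in addition that $r_0\ge\lambda(\alpha)$, or that $\alpha\in\cG_\epsilon$, in which case $c$ may depend on $\epsilon$. Then \eqref{eq:lower} holds even if $X$ is known to be stationary with
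\begin{equation}\label{eq:expansion}
\EE\{X(\bt+\Delta\bu_i(\beta))-X(\bt)\}^2=L_i|\Delta|^{2H_i}+O(\Delta^2),\qquad i=1,2,
\end{equation}
where $L_1,L_2>0$ and the constant in the remainder depend only on $(a,b)$.
\end{theorem}

Together with Theorem~\ref{thm:upper}, this shows that the minimax rate on any arc $I$, which may depend on $n$, is
\[
|I|\wedge\sup_{\alpha\in I}\delta(\alpha).
\]
Here the term $|I|$ is attained by returning any point of $I$. A fixed arc contains a rational direction, so its minimax rate for $\sigma=1$ is \eqref{eq:global}. The second part of the theorem shows that assuming an expansion of the increments does not improve \eqref{eq:typical}.

\begin{proof}
Suppose that two laws with angles $\alpha_\pm$ give distributions of the data within total variation distance $1/2$. Then under one of them, any estimator errs by at least $d(\alpha_+,\alpha_-)/2$ with probability at least $1/4$. We construct such pairs in two ways.

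\medskip\noindent\emph{First construction: rotating only the fine scales.}
Fix $\rho\in(0,1]$ and let $\eta=|I|\wedge\rho^q$. Let $\alpha_\pm$ be the endpoints of a subarc of $I$ of length $\eta$ that contains $\alpha$. For $0<r<\rho$ define the quadratic forms
\[
g_r^\pm(\bh)=r^{-2/b}\{\bh^\top\bu_1(\alpha_\pm)\}^2+r^{-2/a}\{\bh^\top\bu_2(\alpha_\pm)\}^2 .
\]
For $\rho\le r\le1$ we use the same form for both signs. In the coordinates $(h_1,h_2)$ of the frame that bisects $\alpha_\pm$, set $g^\pm_r(\bh)=A_rh_1^2+A_r'h_2^2$, where
\[
A_r=\frac{r^{-2/b}\cos^2\frac\eta2-r^{-2/a}\sin^2\frac\eta2}{\cos\eta},\qquad A'_r=\frac{r^{-2/a}\cos^2\frac\eta2-r^{-2/b}\sin^2\frac\eta2}{\cos\eta}.
\]
Both coefficients are nonnegative, because $\tan(\eta/2)\le\eta\le r^q\le1$. They are chosen so that
\begin{equation}\label{eq:forms}
g_r^\pm(\bu_i(\alpha_\pm))=r^{-2/H_i}\qquad\text{for all }0<r\le1,\ i=1,2 .
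\end{equation}

Let $\chi(|\bz|)$ be the self-convolution of a smooth, nonnegative, radial function supported in $\{|\bz|\le1/2\}$, normalized by $\chi(0)=1$. It is positive definite on $\RR^2$. Moreover $0\le\chi\le1$, $\chi(s)=0$ for $s\ge1$, and $1-\chi(s)\le Cs^2$. Let $X_\pm$ be centered stationary Gaussian processes with covariances
\[
\Gamma_\pm(\bh)=\int_0^1\chi\big(g_r^\pm(\bh)^{1/2}\big)\,r\,dr .
\]
By \eqref{eq:forms}, the mean-squared increment of $X_\pm$ at lag $\Delta\bu_i(\alpha_\pm)$ equals
\[
2\int_0^1\{1-\chi(|\Delta|r^{-1/H_i})\}\,r\,dr=L_i|\Delta|^{2H_i}-2\int_1^\infty\{1-\chi(|\Delta|r^{-1/H_i})\}\,r\,dr,
\]
where $L_i=2\int_0^\infty\{1-\chi(r^{-1/H_i})\}r\,dr$. Since $H_i<1$, the constant $L_i$ is finite and the last integral is $O(\Delta^2)$. This proves \eqref{eq:expansion}. The processes have continuous versions, and (A1)--(A3) hold for $\kappa\ge\kappa_0$.

By \eqref{eq:rot}, $B_{\alpha_\pm}(\rho)\subset3B_\alpha(\rho)$. Therefore
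\begin{equation}\label{eq:covdiff}
|\Gamma_+(\bh)-\Gamma_-(\bh)|\le\tfrac12\rho^2\,\mathbb I\{\bh\in3B_\alpha(\rho),\ \bh\ne0\}.
\end{equation}
Let $\Sigma_\pm\succeq\sigma^2\mathrm{Id}$ be the covariance matrices of one observed surface, and let $D=\Sigma_+-\Sigma_-$.

If $r_0\ge\lambda(\alpha)$, take $\rho=r_0/2$. By Lemma~\ref{lem:cell}, $3B_\alpha(r_0)$ contains at most $64M_0r_0^Q$ lattice points. The Frobenius norm of $D$ thus satisfies $\|D\|_F^2\le M_0^2r_0^{4+Q}=\sigma^4/N$. The two Kullback--Leibler divergences between the distributions of the data add up to
\[
\frac N2\operatorname{tr}(\Sigma_+^{-1}D\Sigma_-^{-1}D)\le\frac N{2\sigma^4}\|D\|_F^2\le\frac12 .
\]
By Pinsker's inequality, the total variation distance is at most $1/2$.

If $r_0<\lambda(\alpha)$ and $\alpha\in\cG_\epsilon$, take $\rho=\frac13(\epsilon/M_0)^{1/Q}$. Since $3B_\alpha(\rho)\subset B_\alpha(3\rho)$, \eqref{eq:covdiff} gives $D=0$. By Lemma~\ref{lem:arith}(iii), $\rho\ge\frac13\epsilon^{1+1/Q}\lambda(\alpha)$. This proves the second part of the theorem.

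\medskip\noindent\emph{Second construction: two processes that agree on the grid.}
It remains to prove \eqref{eq:lower} for arbitrary $\alpha$ with $r_0<\lambda=\lambda(\alpha)$. Let $\eta=|I|\wedge(\lambda^q/3)$, and let $J\subset I$ be a closed arc of length $\eta$ containing $\alpha$. The lattice vectors with $\tau_\alpha(\bh)<\lambda$ lie on a single line through the origin, of angle $\beta_0$, say. Remove from $J$ the open arc of radius $\eta/4$ around $\beta_0$. What remains contains a closed arc of length $\eta/4$, and we take $\alpha_\pm$ to be its endpoints.

Put $\mu_\beta(\bh)=|\bh|^{b/a}\vee|\bh^\top\bu_2(\beta)|$. We claim that
\begin{equation}\label{eq:compar}
\tfrac12\le\mu_{\alpha_+}(\bh)/\mu_{\alpha_-}(\bh)\le2\qquad\text{for all }\bh\in\Lambda\setminus\{0\}.
\end{equation}
On the line, $|\bh^\top\bu_2(\alpha_\pm)|=|\bh|\sin d(\alpha_\pm,\beta_0)$, and the two distances are within a factor $2$ of each other. Off the line, $\mu_\alpha(\bh)\ge\lambda^{1/a}$ and $|\bh|\le\mu_\alpha(\bh)^{a/b}$, so $\eta|\bh|\le\mu_\alpha(\bh)/3$. By \eqref{eq:rot}, both ratios $\mu_{\alpha_\pm}(\bh)/\mu_\alpha(\bh)$ then lie in $[2/3,4/3]$. This proves \eqref{eq:compar}.

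Let $W_1,W_2$ be independent two-sided fractional Brownian motions with indices $b,a$. Let $\mathcal H$ be the Hilbert space they span, and put $\Psi_\pm(\bt)=\sum_iW_i(\bt^\top\bu_i(\alpha_\pm))\in\mathcal H$. Then
\[
\|\Psi_\pm(\bt+\bh)-\Psi_\pm(\bt)\|^2=|\bh^\top\bu_1(\alpha_\pm)|^{2b}+|\bh^\top\bu_2(\alpha_\pm)|^{2a}.
\]
For $|\bh|\le\sqrt2$, the square root of this quantity lies between $\frac12\mu_{\alpha_\pm}(\bh)^a$ and $\sqrt2\,\mu_{\alpha_\pm}(\bh)^a$. By \eqref{eq:compar}, the map $\Psi_-(\bt_m)\mapsto\Psi_+(\bt_m)$ and its inverse are $6$-Lipschitz.

Kirszbraun's theorem states that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant \citep{Val}. Let $f,\bar f:\mathcal H\to\mathcal H$ extend our map and its inverse. Following \citet{MMMR}, define
\[
F(\xi)=\big(f(\xi),\ \xi-\bar f(f(\xi))\big)\in\mathcal H\oplus\mathcal H .
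\]
The map $F$ is $43$-Lipschitz. It has the $7$-Lipschitz left inverse $(\xi_1,\xi_2)\mapsto\xi_2+\bar f(\xi_1)$. Moreover $F(\Psi_-(\bt_m))=(\Psi_+(\bt_m),0)$ for every $m$.

Let $\mathbb W$ be an isonormal Gaussian process on $\mathcal H\oplus\mathcal H$, and let $X_\pm$ be continuous versions of
\[
X_+(\bt)=\mathbb W(\Psi_+(\bt),0),\qquad X_-(\bt)=\mathbb W\big(F(\Psi_-(\bt))\big).
\]
The increments of $X_\pm$ have $L^2$ norms between $1/7$ and $43$ times those of $\Psi_\pm$. So $X_\pm$ satisfies (A2) and (A3) with angle $\alpha_\pm$ for $\kappa\ge\kappa_0$. The two processes coincide on the grid, and $d(\alpha_+,\alpha_-)=\eta/4$.
\end{proof}

\section{Application to smoothing}\label{sec:appli}
Let $\sigma=1$, and suppose that a further surface $X^{new}$, independent of the learning sample $\mathcal D_0$, is observed as in \eqref{eq:model}. If $\alpha$, $a$ and $b$ were known, we would average over $B(r_s)$ with $r_s=M_0^{-1/(2+Q)}$. This gives the anisotropic mean-squared error $r_s^2=M_0^{-2\omega/(2\omega+1)}$, where $\omega=1/Q$ is the effective smoothness.

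A rotated copy of $B(r_s)$ stays inside a fixed multiple of $B(r_s)$ only if the rotation is $O(r_s^q)$. This is a negative power of $M_0$, so a subpolynomial bound on the angle does not ensure it. Theorem~\ref{thm:upper} does, under a mild condition. Put
\[
\wh K=E\big(\wh\alpha,\,M_0^{-\wh a/\wh s},\,M_0^{-\wh b/\wh s}\big),\qquad\wh s=2\wh a\wh b+\wh a+\wh b .
\]
Let $\wh X(\bt)$ be the mean of the new observations at the design points in $\bt+\wh K$, or $0$ if there are none.

\begin{corollary}
Assume \textup{(A1)--(A3)}, and that $X$ is Gaussian or $N/\log\log M_0\to\infty$. Suppose that $\lambda(\alpha)=o(r_s)$. This holds for almost every $\alpha$, and for every $\alpha$ if $2a+a/b>1$. Then, for each compact $\cT_0\subset\cT$,
\[
\sup_{\bt\in\cT_0}\EE\big[\{\wh X(\bt)-X^{new}(\bt)\}^2\mid\mathcal D_0\big]=O_\PP\big(M_0^{-2\omega/(2\omega+1)}\big).
\]
\end{corollary}
\begin{proof}
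The two sufficient conditions follow from Lemma~\ref{lem:arith} and the examples after it. We always have $r_0=o(r_s)$, so $\delta(\alpha)=o(r_s^q)$. By Theorem~\ref{thm:upper} and \eqref{eq:rot}, for each $\epsilon>0$ there is $A\ge1$ such that
\[
A^{-1}B(r_s)\subset\wh K\subset AB(r_s)
\]
with probability at least $1-\epsilon$ for large $n$. The set $(2A)^{-1}B(r_s)$ contains $B(r_s/(2A))$, so it is eventually spanning. By Lemma~\ref{lem:cell}, the mean then involves at least $M_0r_s^Q/A^2=(Ar_s)^{-2}$ points. The noise therefore contributes at most $CA^2r_s^2$ to the risk. By \eqref{eq:incr}, so do the increments of $X^{new}$.
\end{proof}

\section{Conclusion and discussion}\label{sec:discussion}
The direction of anisotropy can be learned up to the aspect ratio of the smallest rectangle $B_\alpha(r)$ that is both resolved by the grid and detectable in the noise. Replication lowers the noise scale $r_0$ but leaves the grid scale unchanged. Once $r_0\le\lambda(\alpha)$, more surfaces do not improve the rate.

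\subsection{Computation}
All values of $\wh\theta$ can be computed by fast Fourier transforms. Summing $\ell/w$ over the admissible side lengths shows that there are $O(M_0)$ windows. Each window meets a row of the lattice in an interval, so cumulative sums give $\wh V(E)$ in $O(n)$ operations. The total cost is $O(NM_0\log M_0+M_0^{3/2})$.

\subsection{Limitations}
Our results concern rates on a regular grid, with a direction that is constant over the domain. The constants and $n_0$ have not been optimized, they deteriorate as $b-a\to0$, and we make no claim about performance on small grids.

The rate $\delta(\alpha)$ is optimal under (A1)--(A3) in all regimes. In the smaller class of processes with an expansion such as \eqref{eq:expansion}, we have proved optimality when the noise dominates or $\alpha\in\cG_\epsilon$. Close to rational slopes and with little noise, an expansion carries extra information, and we leave the optimal rate in that class open.

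\appendix
\section{Proof of Proposition~\ref{prop:score}}\label{app:score}
The main difficulty is the lower bound on the score. Assumption (A3) concerns only the two axes, and for bounded $N$ a union bound over all lags is too costly. We therefore use probabilistic lower bounds only at dyadic points of the axes, and reach all windows by subadditivity.

\subsection*{Step 1: deterministic inequalities}
Let $\DD$ be the open disc of radius $1/20$ about the origin. It contains every window. Let $\Theta(\bh)$ and $\Theta(E)$ be $\wh\theta(\bh)$ and $\wh V(E)$ computed from the $X^{(j)}$ in place of the $Y^{(j)}$. For a set $A\subset\cT$ put
\[
F_A(\bh)^2=\frac1N\sum_{j=1}^N\int_A\{X^{(j)}(\bt+\bh)-X^{(j)}(\bt)\}^2\,d\bt,\qquad\Omega(\rho)=\sup_{\bh\in B(\rho)\cap\DD}F_{S_3}(\bh).
\]
Minkowski's inequality gives
\begin{equation}\label{eq:subadd}
|F_A(\bh+\bg)-F_A(\bh)|\le F_{A+\bh}(\bg).
\end{equation}
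Let $K=B(\rho)\cap\DD$. For $\bh,\bg\in K$, \eqref{eq:subadd} yields $F_{S_3}(\bh)\le F_{S_4}(\bh+\bg)+F_{S_4}(\bg)$. Averaging over $\bg\in K$, we obtain
\begin{equation}\label{eq:avg}
\Omega(\rho)\le\frac8{|2K|}\int_{2K}F_{S_4}(\bg)\,d\bg .
\end{equation}

Let $P\subset B(\lambda)$ be the tile of Lemma~\ref{lem:cell}. Its points have norm at most $\sqrt2\,n^{-a/b}\le1/100$ for $n\ge n_0$. Hence $S=\widetilde\cT+P$ satisfies $S_1+\DD\subset S\subset S_3$. Put
\[
Z^2=\frac1N\sum_{j=1}^N\sum_{\bt_m\in S_3}\int_P\{X^{(j)}(\bt_m+\bz)-X^{(j)}(\bt_m)\}^2\,d\bz .
\]
Since $|P|=1/M_0$, Minkowski's inequality gives
\begin{equation}\label{eq:link}
|\Theta(\bh)^{1/2}-F_S(\bh)|\le2Z\qquad\text{for all }\bh\in\Lambda\cap\DD .
\end{equation}

We also need a lattice version of \eqref{eq:avg}:
\begin{equation}\label{eq:mono}
F_{S_1}(\bh)\le8\,\Theta(E)^{1/2}+16Z\qquad\text{for }E\in\cE,\ \bh\in\Lambda\cap\tfrac12E .
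\end{equation}
To prove it, cut $E$ into $16$ translates of $\frac14E$. Differences of lattice points in one piece lie in $\frac12E$, so $\#E^\circ\le16\,\#(\Lambda\cap\frac12E)$. For $\bg\in\Lambda\cap\frac12E$, \eqref{eq:subadd} gives $F_{S_1}(\bh)\le F_S(\bh+\bg)+F_S(\bg)$, and both lags lie in $E\cap\Lambda$. Take the root mean square over $\bg$, and use $F_S(0)=0$ and \eqref{eq:link}.

\subsection*{Step 2: fluctuations of the signal}
Put $T(\rho)=C_1(x+|\log(\rho/r)|)^2$, where $C_1$ is a large constant. Consider two events:
\begin{itemize}
\item[(E1)] $Z\le C_1x\lambda$, and $\Omega(\rho)\le T(\rho)\rho$ for all $\rho>0$.
\item[(E2)] $F_{S_1}(\Delta\bu_i)\ge|\Delta|^{H_i}/T(|\Delta|^{H_i})$ for $i=1,2$, whenever $|\Delta|$ is a power of two in $[\lambda^{1/H_i},1/\kappa]$.
\end{itemize}
By Jensen's inequality, a bound on $\psi_2$ norms is inherited by means and by root mean squares. So \eqref{eq:incr} and \eqref{eq:avg} give
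\begin{equation}\label{eq:orlicz}
\|Z\|_{\psi_2}\le2\kappa\lambda,\qquad\|\Omega(\rho)\|_{\psi_2}\le32\kappa\rho .
\end{equation}
Take a union bound over $\rho=2^kr$, $k\in\ZZ$, and use the monotonicity of $\Omega$. For $C_1$ large, (E1) fails with probability at most $e^{-x}/2$.

For (E2), write $F_{S_1}(\Delta\bu_i)^2=|\Delta|^{2H_i}\bar\xi$, where $\bar\xi$ is the mean of $N$ independent copies of a variable $\xi\ge0$. By (A2) and (A3), $\EE\xi\ge\kappa^{-2}$ and $\EE\xi^2\le C$. Chernoff's bound, with $e^{-s}\le1-s+s^2/2$ for $s\ge0$, gives
\begin{equation}\label{eq:lowtail}
\PP(\bar\xi\le\EE\xi/2)\le\exp\{-N(\EE\xi)^2/(8\EE\xi^2)\}.
\end{equation}
There are at most $C\log M_0$ values of $\Delta$. So (E2) fails with probability at most $C\log(M_0)e^{-cN}$.

Suppose now that $X$ is Gaussian. A normal variable $G$ with mean $m$ and variance $1-m^2$ satisfies, for $s>0$,
\[
\EE e^{-sG^2}=\{1+2s(1-m^2)\}^{-1/2}\exp\Big\{-\frac{sm^2}{1+2s(1-m^2)}\Big\}\le(1+2s)^{-1/2},
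\]
because $e^{-u}\le(1+2u)^{-1/2}$ for $u\ge0$. The variable $\xi/\EE\xi$ is a weighted average of such $G^2$. By Jensen's inequality, its Laplace transform obeys the same bound. Chernoff's bound with $s=1/(2\epsilon^2)$ then gives
\[
\PP(\bar\xi\le\epsilon^2\EE\xi)\le(\sqrt e\,\epsilon)^N .
\]
Apply this with $\epsilon=\kappa/T(|\Delta|^{H_i})$. The sum of $\sqrt e\,\epsilon$ over $i$ and $\Delta$ is at most $C/(C_1x)\le1/x$. So (E2) fails with probability at most $x^{-N}$.

\subsection*{Step 3: fluctuations of the noise}
Let $\nu=2(NM_0)^{-1}\sum_j\sum_{\bt_m\in\widetilde\cT}(\varepsilon_m^{(j)})^2$, which does not depend on the window. We show that the following event fails with probability at most $e^{-x}/2$:
\begin{itemize}
\item[(E3)] $|\wh V(E)-\nu-\Theta(E)|\le\frac12\Theta(E)+C\,y(E)\{v(E)+\ell^2\}$ for all $E=E(\beta,\ell,w)\in\cE$.
\end{itemize}
Fix $E$, and view the data as a vector in $\RR^{NM_0}$. Then $\wh V(E)=\mathcal B(Y,Y)$ for a symmetric bilinear form with $0\le\mathcal B(z,z)\le4|z|^2/(NM_0)$. Thus
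\[
\wh V(E)-\nu-\Theta(E)=2\mathcal B(X,\varepsilon)+\varepsilon^\top\mathsf A\varepsilon,
\]
where $\mathsf A$ is a symmetric matrix with trace zero.

The matrix $\mathsf A$ has at most $NM_0\#E^\circ$ nonzero off-diagonal entries, each bounded by $2/(NM_0\#E^\circ)$ in absolute value. Its diagonal entries are bounded by $1/(NM_0)$. They vanish except at design points within distance $\sqrt2\ell$ of $\partial S_2$, and there are at most $CM_0\ell$ such points because $\ell\ge1/n$.

Lemma~\ref{lem:cell}, applied to $\frac12E$, gives $\#(E\cap\Lambda)\ge M_0|E|/4$. As this count is at least $5$, we get $\#E^\circ\ge M_0|E|/5$. Also $\sigma^4\ell/(NM_0)\le2v(E)\ell^2$, since $\sigma\le1$ and $|E|\le4\ell^2$. Therefore
\[
\sigma^4\|\mathsf A\|_F^2\le Cv(E)^2+C\frac{\sigma^4\ell}{NM_0}\le C\{v(E)+\ell^2\}^2 .
\]

We use the Hanson--Wright inequality \citep{RV} in the following form. If $\varepsilon$ has independent centered entries with $\psi_2$ norms at most $\kappa\sigma$, and $s\ge1$, then
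\[
|\varepsilon^\top\mathsf A\varepsilon-\EE\varepsilon^\top\mathsf A\varepsilon|\le Cs\sigma^2\|\mathsf A\|_F
\]
with probability at least $1-2e^{-s}$. Here the expectation is zero.

Given the surfaces, $\mathcal B(X,\cdot)$ is a linear form of norm at most $2\{\Theta(E)/(NM_0)\}^{1/2}$, by the Cauchy--Schwarz inequality. So, with probability at least $1-2e^{-s}$,
\[
2|\mathcal B(X,\varepsilon)|\le C\sigma\Big\{\frac{s\,\Theta(E)}{NM_0}\Big\}^{1/2}\le\frac12\Theta(E)+\frac{Cs\sigma^2}{NM_0}\le\frac12\Theta(E)+Cs\,v(E).
\]
Take $s=C_2y(E)$. Group the windows by the dyadic ranges of $\tau(E)/r$ and $\phi(E)$. Lemma~\ref{lem:geom}(ii) then gives $\sum_{E\in\cE}4e^{-C_2y(E)}\le e^{-x}/2$ for $C_2$ large, as required.

\subsection*{Step 4: upper bound on the score}
From now on assume (E1)--(E3). Fix $E=E(\beta,\ell,w)\in\cE$, and write $\tau$, $y$, $v$ for $\tau(E)$, $y(E)$, $v(E)$. By \eqref{eq:link}, (E1) and $\lambda\le\tau$,
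\begin{equation}\label{eq:Thetaup}
\Theta(E)\le\{\Omega(\tau)+2Z\}^2\le Cy^4\tau^2 .
\end{equation}
If $2^kE\in\cE$ with $k\ge0$, then $\tau\le\tau(2^kE)\le2^k\tau$, $y(2^kE)\le y+Ck$ and $v(2^kE)\le v$. Moreover $\ell^2\le2\tau^2$ by Lemma~\ref{lem:geom}(i). Applying (E3) and \eqref{eq:Thetaup} to $E$ and $2^kE$ gives
\[
\wh V(2^kE)-\wh V(E)\le C(y+k)^44^k(\tau^2+v).
\]
Hence $\wh U(E)\le Cy^4(\tau^2+v)$, which is the upper bound in \eqref{eq:equiv}.

\subsection*{Step 5: lower bound on the score}
Since $\wh U(E)\ge v+\ell^2$, it suffices to prove that $\tau^2\le y^C\wh U(E)$. By (E3), \eqref{eq:Thetaup} and the definition of the score,
\begin{equation}\label{eq:growth}
\Theta(2^kE)\le Cy^4\tau^2+Cy\,8^k\,\wh U(E)\qquad\text{whenever }k\ge0,\ 2^kE\in\cE .
\end{equation}
We will find $k$ with $2^k\le y^C$ for which the left side is much larger than $y^4\tau^2$.

Let $C_3=2+3/a+6/(b-a)$ and $T=C_4y^2$. If $C_4$ is large, then
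\begin{equation}\label{eq:slack}
T(\rho)\le C_1(y+C_3\log T)^2\le T\qquad\text{for }\tau\le\rho\le T^{C_3}\tau .
\end{equation}
Choose $\bg=g_1\bu_1+g_2\bu_2\in E$ with $\tau(\bg)=\tau$, and put $f_i(s)=|sg_i|^{H_i}$. We claim that a moderate multiple of $\bg$ is close to a dyadic point on one of the axes. Precisely, there are $i\in\{1,2\}$ and $s\in[1,T^{C_3}]$ such that
\begin{equation}\label{eq:axis}
|sg_i|\text{ is a power of two},\qquad f_i(s)\ge T^3\tau,\qquad f_{3-i}(s)\le T^{-3}f_i(s).
\end{equation}
Let $s_0=T^{3/a}$, so that $f_1(s)\vee f_2(s)\ge T^3\tau$ for $s\ge s_0$. The ratio $f_1(s)/f_2(s)$, which may be $0$ or $\infty$, is proportional to $s^{b-a}$.
\begin{itemize}
\item \emph{Rough case:} $f_1(2s_0)\le T^{-3}f_2(2s_0)$. The same inequality then holds on $[s_0,2s_0]$. Take $i=2$, and choose $s$ in this interval with $|sg_2|$ a power of two.
\item \emph{Smooth case:} $f_1(2s_0)>T^{-3}f_2(2s_0)$. Then $f_2(s)\le T^{-3}f_1(s)$ for all $s\ge s_1=2s_0T^{6/(b-a)}$. Take $i=1$, and choose $s\in[s_1,2s_1]$ with $|sg_1|$ a power of two.
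\end{itemize}
This proves \eqref{eq:axis}.

Let $k$ be the least integer with $2^k\ge2(s+1)$, so that $2^k\le8T^{C_3}\le y^C$. If $2^k\ell>1/(2\kappa)$, then $\wh U(E)\ge\ell^2\ge y^{-C}\ge y^{-C}\tau^2$, and we are done.

Otherwise $2^k\ell\le1/40$, so $2^kE\in\cE$, and $|sg_i|\le1/\kappa$. By Lemma~\ref{lem:cell}, there is $\bh\in\Lambda$ with $s\bg-\bh\in E$. In particular $\bh\in(s+1)E\subset\frac12(2^kE)$. Put $\bz=sg_i\bu_i$ and $\rho=f_i(s)\in[T^3\tau,T^{C_3}\tau]$. Then $|\bz-\bh|\le\sqrt2(s+1)\ell<1/20$, and \eqref{eq:axis} gives
\[
\tau(\bz-\bh)\le\tau+f_{3-i}(s)\le2\rho/T^3 .
\]
Since $\rho\ge\lambda$, (E2) applies to $\bz$. Combining it with \eqref{eq:subadd}, \eqref{eq:mono}, (E1) and \eqref{eq:slack}, we obtain
\[
\frac\rho T\le F_{S_1}(\bz)\le F_{S_1}(\bh)+\Omega(2\rho/T^3)\le8\,\Theta(2^kE)^{1/2}+16C_1x\tau+\frac{2\rho}{T^2}.
\]
As $\rho\ge T^3\tau$, for $C_4$ large this implies $\Theta(2^kE)^{1/2}\ge T^2\tau/32$. That is,
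\[
\Theta(2^kE)\ge2^{-10}C_4^4\,y^8\tau^2 .
\]
The constants in \eqref{eq:growth} do not depend on $C_4$. For $C_4$ large we conclude that $\tau^2\le Cy\,8^k\wh U(E)\le y^C\wh U(E)$. \qed

\section{Proof of Proposition~\ref{prop:literal}}\label{app:literal}
Constants may now depend on $\mathfrak e$. Fix $x\ge2$ and let $n\to\infty$. Put $r_1=(N\wedge n)^{-1/(8Q)}$. Then $\log(1/r_1)\asymp\log n$, and $r_1\ge r_*$ by \eqref{eq:rstar}. We run Appendix~\ref{app:score} twice, with $r=r_1$ and with $r=r_*$.

\emph{The events.} Under (A2$'$), the bounds \eqref{eq:orlicz} hold with $L^2$ norms. By Markov's inequality, (E1) fails with probability at most $1/x$ for $C_1$ large. The proofs of (E3), and of (E2) for $i=2$, are unchanged. For $i=1$ we have $\EE\xi^2\le C|\Delta|^{-4}$. By \eqref{eq:lowtail}, the inequalities in (E2) with $i=1$ and $|\Delta|\ge N^{-1/8}$ fail with probability at most $C\log(M_0)e^{-c\sqrt N}=o(1)$. We work on the intersection of these events, whose probability is at least $1-C/x-o(1)$.

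\emph{The scores.} Event (E2) with $i=1$ was used only in the smooth case of Step~5. In that case,
\[
|sg_1|\ge\tau^{1/b}\ge\ell/\sqrt2\qquad\text{and}\qquad\tau\le T^3f_1(2s_0)\le y^C\ell^b .
\]
A window of area at least $r_1^Q$ has $\ell\ge N^{-1/16}/2$. By the first inequality, \eqref{eq:equiv} still holds for such windows when $n$ is large. By the second inequality, and since $\ell^{2b}\le2\tau^2$, \eqref{eq:equiv} holds for all windows once $\wh U(E)$ is replaced by $\wh U(E)+\ell^{2b}$. For $E_0$, the added term is smaller than $\tau(E_0)^2$ by a power of $n$. So $\wh\gamma\in[a/4,a]$ as before.

\emph{The two stages.} Apply the proof of Theorem~\ref{thm:upper} to the restricted minimization, with $r_1$ in place of $r_*$. The window $E_{r_1}$ is eligible and has $v(E_{r_1})\le r_1^2$. The area constraint gives $R^Q\ge z\ge1/4$ directly. That proof therefore yields $|\widetilde b-b|\le C\log x/\log n$.

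Every window has $\ell\ge1/n$, so $\ell^{2\widetilde b}/\ell^{2b}\in[x^{-C},x^C]$. Hence the score $\wh U(E)+\ell^{2\widetilde b}$ satisfies \eqref{eq:equiv} with $r=r_*$, and it is at least $v(E)$. Apart from the pilot step, these are the only properties of the score used in the proof of Theorem~\ref{thm:upper}. It follows that $d(\widetilde\alpha,\alpha)\le x^C\delta(\alpha)$. \qed

\end{document}
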